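# Additive Tests for Robust Multi-Hypothesis Testing with Moment Constraints: Sharp Radius Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust testing of $m$ hypotheses from a batch of independent observations is considered, where each hypothesis specifies $K$ moments up to a radius $\eta$. Consistent tests exist whenever $\eta$ is below the radius $\eta_{\max}$ at which two uncertainty sets meet. The batch tests proposed for this problem are additive: they keep one sum of per-sample scores for each hypothesis and select the largest. We ask how large a radius such a test can tolerate when the scores are chosen freely. It is shown that an exponentially consistent additive test always exists for $\eta<\eta_{\max}/(2\ln m)$, whatever the number of moments, and that no consistent one need exist at $\eta=2\eta_{\max}/\log_2m$. For any fixed ratio $\eta/\eta_{\max}$, there are problems in which the probability of a correct decision of every additive test is polynomially small in $m$ for all large batches. For $K$ moments and arbitrarily many hypotheses, the critical ratio is exactly $2/(1+\sqrt K)$, and the nearest-mean test attains it. The logarithmic guarantee rests on an extension of the localization of electrical flows to non-reversible Markov chains.

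## I. Introduction

When the distributions under $m$ hypotheses are known, the optimal test for independent observations adds up one log-likelihood per hypothesis and selects the largest sum. The robust theory for two hypotheses preserves this form. Huber [2] showed that a sum of clipped log-likelihood ratios is minmax optimal for contamination sets. More generally, a sum of log-likelihood ratios is optimal whenever the uncertainty sets are jointly stochastically bounded [3], [4]. Without that condition, a sum of scores still gives an exponentially consistent test between two well-separated convex sets [5]. Binary testing of moment classes is treated in [6], [7].

Magesh, Sun, Veeravalli and Zou [1] introduced the problem with $m\ge2$ moment-constrained sets. They showed that joint stochastic boundedness can fail, and constructed minmax and nearly minmax tests for one observation. For a batch they proposed two tests. The first adds the log-likelihoods of smoothed worst-case distributions and is evaluated experimentally. The second, their heuristic benchmark, selects the nominal moment vector nearest to the empirical one in Euclidean distance. Both tests maximize a sum of per-sample scores. This raises a question that has no binary counterpart: *for which radii is there any choice of scores that gives a consistent test?*

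Geometrically, the question is whether a family of congruent cubes can be separated by the maximum of affine functions. It is classical that this is a linear feasibility problem and that it is more demanding than pairwise separation [8], [9]. Multi-hypothesis tests assembled from pairwise tests, as in [5], avoid the difficulty. To the best of our knowledge, the gap between the cubes that guarantees simultaneous separation has not been determined.

The closest technical work comes from graph theory. Schild, Rao and Srivastava [10] proved that the unit electrical flow across a random edge of an $m$-vertex graph has expected $\ell_1$ norm $O(\log^2m)$. Gurel-Gurevich, Nachmias and Sachdeva [11] obtained the optimal bound $O(\log m)$, and particular graphs such as hypercubes were analyzed earlier in [12]. These results concern reversible Markov chains. The obstructions to additive testing are Markov chains that need not be reversible, and Remark 1 shows that reversible ones do not suffice.

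### A. Our Contributions

Write $\rho=\eta/\eta_{\max}$.

- We show that an exponentially consistent additive test exists whenever $\rho<1/(2\ln m)$, and that it can be found by linear programming. This threshold is optimal within a factor of $2.8$ (Theorem 3). The main step is a localization inequality for arbitrary finite Markov chains (Theorem 2).
- We prove a strong converse. For every $\rho$ and $m$ there is a problem in which all additive tests have limiting worst-case error at least $1-17m^{-\rho/600}$. The exponent is optimal up to a factor $O(\log\log m)$ (Theorem 4).
- For $K$ moments and unrestricted $m$, we show that the threshold is exactly $2/(1+\sqrt K)$ (Theorem 5). In this sense the heuristic test of [1] is optimal among all additive tests. Its consistency is asserted in [1] without a restriction on the radius, and Appendix A shows that one is needed.

## II. Problem Setup

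Let $\mathcal X\subset\mathbb R^d$ be compact, and let $\psi=(\psi_1,\dots,\psi_K)$ be continuous on $\mathcal X$ with $|\psi_k|\le M$. Let $\hat Q_i$ be the empirical distribution of the training sequence for hypothesis $i\in[m]$. We assume that the vectors $c_i=E_{\hat Q_i}[\psi]$ are distinct. With $B(c,r)=\{y:\|y-c\|_\infty\le r\}$, the uncertainty sets of [1] are

$$\mathcal P_i^\eta=\{P: E_P[\psi]\in B(c_i,\eta)\}.$$

Considering the mixtures $(\hat Q_i+\hat Q_j)/2$ shows that these sets are pairwise disjoint exactly when

$$\eta<\eta_{\max}=\tfrac12\min_{i\ne j}\|c_i-c_j\|_\infty .$$

Under $H_i$, the observations $x_1,\dots,x_s$ are i.i.d. from some $P_i\in\mathcal P_i^\eta$. With equal priors, the worst-case error of a test is

$$\sup_{P_i\in\mathcal P_i^\eta,\ i\in[m]}\ \frac1m\sum_{i=1}^mP_i^{\otimes s}(H_i\text{ is not declared}).$$

An *additive test* is given by measurable scores $f_i:\mathcal X\to[-\infty,\infty)$. It declares an index maximizing $\sum_{t=1}^sf_i(x_t)$, with ties broken uniformly at random. The scores may depend on $s$ and need not be functions of $\psi$. The class contains the likelihood ratio test of any $m$ densities with any priors. Let $\gamma_s$ be the infimum of the worst-case error over additive tests.

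Without additivity, every $\eta<\eta_{\max}$ can be tolerated. For each pair $i,j$, take a coordinate in which $c_i$ and $c_j$ differ by at least $2\eta_{\max}$, and compare the empirical moment with the midpoint. Declare a hypothesis that wins all its comparisons, if there is one. By Hoeffding's inequality, the error is at most $(m-1)\exp(-s(\eta_{\max}-\eta)^2/2M^2)$.

A *configuration* is a finite family of distinct points $c_i\in\mathbb R^K$, with $\eta_{\max}$ defined as above. A set $I$ of indices is *$r$-separable* if there are affine functions $\ell_i(y)=\langle a_i,y\rangle+b_i$ such that $\ell_i>\ell_j$ on $B(c_i,r)$ for all distinct $i,j\in I$. Equivalently,

$$\ell_i(c_i)-\ell_j(c_i)>r\|a_i-a_j\|_1 .\tag{1}$$

Adding (1) for $(i,j)$ and $(j,i)$ gives

$$\langle a_i-a_j,\,c_i-c_j\rangle>2r\|a_i-a_j\|_1,\tag{2}$$

so the $a_i$ are distinct. Let $N(r)$ be the largest size of an $r$-separable set. Let $\tau(m,K)$ be the largest $\tau$ such that every configuration of $m$ points in $\mathbb R^K$ is $r$-separable for all $r<\tau\eta_{\max}$. Adding distant points or zero coordinates shows that $\tau$ is nonincreasing in both arguments.

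## III. Insights from Balanced Flows

We first describe the obstructions to separability. A *balanced flow of radius $r$* consists of weights $w_{ij}\ge0$ for $i\neq j$, not all zero, and vectors $u_{ij}$ with $\|u_{ij}\|_\infty\le r$, such that for every $i$,

$$\sum_jw_{ij}=\sum_jw_{ji},\qquad \sum_jw_{ij}(c_i+u_{ij})=\sum_jw_{ji}(c_j+u_{ji}).\tag{3}$$

Once $w$ is fixed, the second equation can be checked one coordinate at a time.

**Claim 1.** *A configuration fails to be $r$-separable if and only if it has a balanced flow of radius $r$.*

*Proof.* Separability is the finite system $\ell_i(v)-\ell_j(v)>0$, where $v$ ranges over the vertices of $B(c_i,r)$. By Gordan's theorem, it is infeasible exactly when a nontrivial nonnegative combination of the left sides vanishes identically in the unknowns. Let $w_{ij}$ be the total weight given to the pair $(i,j)$, and let $c_i+u_{ij}$ be the corresponding average of vertices, which can be any point of the cube. The vanishing of the coefficients of $b_i$ and $a_i$ is (3). ∎

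An obstruction already appears with four hypotheses and two moments.

**Claim 2.** *$\tau(4,2)\le2/(1+\sqrt2)$.*

*Proof.* Let $\Theta$ be the counterclockwise rotation by $90^\circ$, let $b=\sqrt2-1$, and put $c_j=\Theta^j(1,b)$ for $j\in\mathbb Z_4$. Then $\eta_{\max}=(1+b)/2$. Take $r=(1+b^2)/2=2\eta_{\max}/(1+\sqrt2)$ and

$$w_{j,j\pm1}=1\mp b,\qquad u_{j,j\pm1}=r\,\Theta^j(-1,\pm1).$$

Each index has incoming and outgoing weight $2$. Substitution gives

$$w_{j,j+1}(c_j+u_{j,j+1})=\tfrac{1-b^2}2\,\Theta^j(1-b,1+b)=w_{j+1,j}(c_{j+1}+u_{j+1,j}),$$

so (3) holds. ∎

**Remark 1.** This configuration has no balanced flow of radius $r<\eta_{\max}$ with symmetric weights. Indeed, the vectors $a_j=\Theta^j(1,1)$ satisfy (2) for all such $r$. If $w$ were symmetric, pairing (3) with $a_i$ and summing would give $\sum_{i<j}w_{ij}\langle a_i-a_j,c_i-c_j+u_{ij}-u_{ji}\rangle=0$. By (2), every inner product in this sum is positive.

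With more hypotheses, the cubes can be far apart and still not be separable.

**Claim 3.** *For $m=2^n$ there are configurations with the following properties.*

*(a) $K=\binom m2$, $\eta_{\max}\ge(n+1)/2$, and the configuration is not $1$-separable.*

*(b) $K=2n+2$, $\eta_{\max}\ge\sqrt n/6$, and the configuration is not $2$-separable.*

*Proof.* Index the hypotheses by $z\in\{\pm1\}^n$. Let $z^j$ be $z$ with its $j$th sign changed, and put $D_jc(z)=(c(z)-c(z^j))/2$ and $\mathcal L=\sum_jD_j$. Give weight $1$ to each pair $(z,z^j)$. Suppose that a scalar coordinate $c$ satisfies

$$\mathcal Lc=\sum_j\xi_j,\qquad \xi_j(z^j)=-\xi_j(z),\qquad|\xi_j|\le r.\tag{4}$$

Then (3) holds in that coordinate with $u_{z,z^j}=-\xi_j(z)$.

(a) For each pair $\{x,y\}$, let $S$ be the set of positions where $x$ and $y$ differ, and fix $i\in S$. Introduce the coordinate

$$c(z)=\sum_{j\in S}x_jz_j+\tfrac12x_iz_i\sum_{j\notin S}x_jz_j .$$

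It satisfies (4) with $r=1$, where $\xi_j=x_jz_j$ for $j\in S$ and $\xi_j=x_iz_ix_jz_j$ otherwise. Moreover $c(x)-c(y)=n+|S|\ge n+1$.

(b) Let $F_1(z)=\sum_jz_j$ and $F_2=\mu-|F_1|$, where $\mu$ is the mean of $|F_1|$ under the uniform distribution. Khintchine's inequality gives $\mu\ge\sqrt{n/2}$. Use the coordinates $F$ and $z_iF$ for $F\in\{F_1,F_2\}$ and $i\in[n]$. At each $x$, one choice of $F$ has $|F(x)|\ge\mu/2$. If $x_i\ne y_i$, the coordinates $F$ and $z_iF$ differ between $x$ and $y$ by $|F(x)-F(y)|$ and $|F(x)+F(y)|$. Hence $\eta_{\max}\ge\mu/4\ge\sqrt n/6$.

Both functions $F$ have mean zero and $|D_jF|\le1$, so $F$ satisfies (4) with $\xi_j=D_jF$. For $z_iF$, let $G$ be the average of $F$ over $z_i$. Take $\xi_i=0$ and $\xi_j=z_i(D_jF+D_j\mathcal L^{-1}G)$ for $j\ne i$. These functions sum to $\mathcal L(z_iF)$. The standard bound $\|D_je^{-t\mathcal L}G\|_\infty\le e^{-t}\|D_jG\|_\infty$, integrated over $t\ge0$, gives $|\xi_j|\le2$. ∎

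## IV. Additive Robust Multi-Hypothesis Testing

We first show that separability governs the error of additive tests. We then determine the threshold for an arbitrary number of moments, the error above that threshold, and the threshold for a fixed number of moments.

**Theorem 1.**

*(a) For every $r>\eta$,*

$$\gamma_s\le1-\frac{N(r)}m+(m-1)\exp\Big(-\frac{s(r-\eta)^2}{2M^2}\Big).$$

*(b) Suppose that $Z=\{z_0,\dots,z_K\}\subset\mathcal X$ and that all the cubes $B(c_i,\eta)$ lie in the interior of the simplex with vertices $\psi(z_k)$. Then $\liminf_s\gamma_s\ge1-N(r)/m$ for every $r<\eta$.*

*Proof.* (a) Take a largest $r$-separable set $I$. Put $f_i=\ell_i\circ\psi$ for $i\in I$, and $f_i=-\infty$ otherwise. For distinct $i,j\in I$, the function $f_i-f_j$ takes values in an interval of length $2M\|a_i-a_j\|_1$. By (1), its mean under any $P\in\mathcal P_i^\eta$ exceeds $(r-\eta)\|a_i-a_j\|_1$. Hoeffding's inequality and a union bound give the result.

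(b) For $y\in B(c_i,\eta)$, let $P_y\in\mathcal P_i^\eta$ be the distribution on $Z$ with moment vector $y$. Its masses are bounded below uniformly in $y$. Let $\hat y$ be the empirical moment vector of the batch. Let $\mathcal E$ be the event that every letter of $Z$ occurs and $\|\hat y-y\|_\infty<\eta-r$. Then $P_y^{\otimes s}(\mathcal E)\ge1-\varepsilon_s$, where $\varepsilon_s\to0$ does not depend on $y$.

Fix an additive test, and let $I$ be the set of indices whose scores are finite on $Z$. If $I$ is empty, all sums tie on $\mathcal E$, and the error is at least $1-1/m-\varepsilon_s$. Otherwise only indices in $I$ are declared on $\mathcal E$. For $i\in I$ there is a unique affine $\ell_i$ with $f_i=\ell_i\circ\psi$ on $Z$, and the total score is $s\,\ell_i(\hat y)$.

Call $i\in I$ *good* if $\ell_i>\ell_j$ on $B(c_i,r)$ for all $j\in I$ with $\ell_j\ne\ell_i$. Good indices with distinct functions form an $r$-separable set, so at most $N(r)$ distinct functions belong to good indices. If $t$ indices share a function, each is declared with probability at most $1/t$. The probabilities of a correct decision for the good indices therefore sum to at most $N(r)$.

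If $i\in I$ is not good, choose $\ell_j\ne\ell_i$ and $y_0\in B(c_i,r)$ with $\ell_j(y_0)\ge\ell_i(y_0)$. Put $y=y_0+(\eta-r)\operatorname{sign}(a_j-a_i)$. Under $P_y$ we have $\ell_j(\hat y)>\ell_i(\hat y)$ on $\mathcal E$. This also holds when $a_j=a_i$, since $\ell_j-\ell_i$ is then a positive constant. Thus the worst-case error is at least $1-N(r)/m-\varepsilon_s$. ∎

**Remark 2.** Every configuration can be realized with any moment functions for which $1,\psi_1,\dots,\psi_K$ are linearly independent. Suppose $r/\eta_{\max}<\rho<1$. Choose $Z$ so that $\psi(Z)$ spans a full-dimensional simplex. Scale and translate the configuration, scaling $r$ with it, so that the cubes of radius $\eta_{\max}$ lie in the interior. Then move each center by at most $\varepsilon$ to a point with rational barycentric coordinates, which is the moment vector of a training sequence. This changes $\eta_{\max}$ by at most $\varepsilon$, and the new $N(r+\varepsilon)$ is at most the old $N(r)$. For small $\varepsilon$ we obtain a testing problem with $\eta=\rho\eta_{\max}$ and $\liminf_s\gamma_s\ge1-N(r)/m$. For example, Claim 2 is realized by the first two moments on the alphabet $\{0,1,2\}$.

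### A. Arbitrary Number of Moments: The Logarithmic Threshold

The next result shows that a balanced flow must use some pair of nearby centers. For symmetric $w$ it is a form of the localization bound of [10], [11], and we claim no novelty for that case or for the use of heat kernels and entropy in it. The point here is that the forward and time-reversed chains can be treated separately, so that no symmetry is needed.

**Theorem 2.** *Let $(w,u)$ be a balanced flow of radius $r$ with $\sum_{i,j}w_{ij}=1$, and let $\pi_i=\sum_jw_{ij}$. Then*

$$\sum_{i,j}w_{ij}\|c_i-c_j\|_\infty\le4r\,H(\pi),\qquad H(\pi)=\sum_i\pi_i\ln\frac1{\pi_i}.$$

*Proof.* By the first equation in (3), the support of $w$ splits into strongly connected components with no edges between them. Since conditioning reduces entropy, it suffices to treat one component. Define

$$(Af)(x)=\sum_{x'}\frac{w_{xx'}}{\pi_x}\big(f(x')-f(x)\big),\qquad (A^*f)(x)=\sum_{x'}\frac{w_{x'x}}{\pi_x}\big(f(x')-f(x)\big).$$

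These operators are adjoint in $L^2(\pi)$, and they generate irreducible chains with stationary distribution $\pi$. Put

$$p_t(x,y)=\frac{e^{tA}(x,y)}{\pi_y}=\frac{e^{tA^*}(y,x)}{\pi_x},\qquad\text{so that}\qquad p_{2t}(x,y)=\sum_z\pi_z\,p_t(x,z)\,p_t(z,y).$$

The second equation in (3) reads $\pi_x(A^*c)(x)=\sum_{x'}(w_{xx'}u_{xx'}-w_{x'x}u_{x'x})$. Therefore

$$\frac d{dt}(e^{tA^*}c)(y)=\sum_x\pi_xp_t(x,y)(A^*c)(x)=\sum_{x,x'}w_{xx'}u_{xx'}\big(p_t(x,y)-p_t(x',y)\big).$$

The function $e^{tA^*}c$ tends to a constant as $t\to\infty$. Integrating, and replacing $t$ by $2t$, we obtain

$$c_y-c_{y'}=-2\int_0^\infty\sum_z\pi_z\big(p_t(z,y)-p_t(z,y')\big)\sum_{x,x'}w_{xx'}u_{xx'}\big(p_t(x,z)-p_t(x',z)\big)\,dt .$$

It follows that

$$\sum_{y,y'}w_{yy'}\|c_y-c_{y'}\|_\infty\le2r\sum_z\pi_z\int_0^\infty\alpha_z(t)\beta_z(t)\,dt,\tag{5}$$

where

$$\alpha_z(t)=\sum_{x,x'}w_{xx'}|p_t(x,z)-p_t(x',z)|,\qquad\beta_z(t)=\sum_{y,y'}w_{yy'}|p_t(z,y)-p_t(z,y')|.$$

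Fix $z$ and let $h_t(x)=p_t(x,z)$. This is a probability density with respect to $\pi$, it is positive for $t>0$, and $\partial_th_t=Ah_t$. Its relative entropy $\Phi(t)=\sum_x\pi_xh_t(x)\ln h_t(x)$ is nonnegative and starts at $\ln(1/\pi_z)$. Since both marginals of $w$ equal $\pi$,

$$-\Phi'(t)=\sum_{x,x'}w_{xx'}\big(h_t(x)-h_t(x')\big)\ln h_t(x)=\sum_{x,x'}w_{xx'}h_t(x')\ln\frac{h_t(x')}{h_t(x)} .$$

The last sum is the Kullback–Leibler divergence between the probability vectors $(w_{xx'}h_t(x'))$ and $(w_{xx'}h_t(x))$ on ordered pairs. Their $\ell_1$ distance is $\alpha_z(t)$, so Pinsker's inequality gives $-\Phi'(t)\ge\alpha_z(t)^2/2$. Hence

$$\int_0^\infty\alpha_z(t)^2\,dt\le2\ln(1/\pi_z).$$

The same argument for $A^*$ and $p_t(z,\cdot)$ gives the same bound for $\beta_z$. The Cauchy–Schwarz inequality in (5) completes the proof. ∎

**Theorem 3.** *For all $m\ge2$,*

$$\tau(m,K)\ge\frac1{2\ln m}\ \text{ for every }K,\qquad\tau(m,K)<\frac2{\log_2m}\ \text{ for }K\ge m^2 .$$

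*In particular, if $\eta<r<\eta_{\max}/(2\ln m)$, then some additive test has worst-case error at most $(m-1)\exp(-s(r-\eta)^2/2M^2)$ for every $s$. If $2/\log_2m\le\rho<1$, there is a problem with $\eta=\rho\eta_{\max}$ in which no sequence of additive tests is consistent.*

*Proof.* If a configuration is not $r$-separable, Claim 1 and Theorem 2 give $2\eta_{\max}\le4r\ln m$. The upper bound on $\tau$ follows from Claim 3(a) with $n=\lfloor\log_2m\rfloor$. The statements about tests follow from Theorem 1 and Remark 2. ∎

The scores can be computed by solving $\ell_i(c_i)-\ell_j(c_i)\ge1+r\|a_i-a_j\|_1$ for all $i\ne j$. This is a linear program with $O(m^2K)$ variables and constraints, and it requires no discretization of $\mathcal X$.

### B. Error Above the Threshold

Claim 3 shows only that one hypothesis must be given up. We now show that almost all of them can be lost once $\rho\ln m$ is large.

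**Theorem 4.**

*(a) For every $m\ge2$ and $\rho\in(0,1)$, there is a problem, with $K$ depending on $m$ and $\rho$, in which $\eta=\rho\eta_{\max}$ and*

$$\liminf_s\gamma_s\ge1-17\,m^{-\rho/600}.$$

*(b) Every problem with $\eta=\rho\eta_{\max}$ and $0<\rho<1/2$ satisfies*

$$\limsup_s\gamma_s\le1-m^{-4\rho\ln\log_2m}.$$

*Proof.* (a) Let $n=4R$ and $q\ge16$, with $R$ and $q$ positive integers. Let $V=[q^2]^n$, with Hamming distance $d$. Index the hypotheses by $x\in V$ and the coordinates by $(\sigma,i)\in V\times[n]$, and put

$$c_x(\sigma,i)=\mathbf 1_{\{x_i=\sigma_i\}}\,\big(R-d(x,\sigma)\big)_+ .$$

All coordinates lie in $[0,R]$. If $x_i\ne y_i$, the coordinate $(x,i)$ separates $c_x$ and $c_y$ by $R$. Thus $\eta_{\max}=n/8$. We show that no $I\subset V$ with $|I|\ge8|V|/q$ is $35$-separable.

*Step 1: A well-connected subset.* We use a minimal dense subset, as in the extraction of expanders by Komlós and Szemerédi [13]. A *line* is a set of $q^2$ points that agree outside one position. Put

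$$e(S)=\sum_{\text{lines }L}(|S\cap L|-q)_+,\qquad\theta(t)=\frac34+\frac{\ln t}{8\ln|V|}.$$

There are $n|V|/q^2$ lines, so $e(I)\ge n(|I|-|V|/q)\ge\frac78n|I|$. We may therefore choose a minimal nonempty $S\subset I$ with $e(S)\ge n\,\theta(|S|)\,|S|$. Since $e(S)>0$, we have $|S|>q$.

Call a line $L$ *heavy* if $|S\cap L|>q$. For distinct $x,y\in S$ on a heavy line $L$, put $w_{xy}=1/|S\cap L|$, and set all other weights to zero. For $W\subset S$, write

$$\operatorname{cut}(W)=\sum_{x\in W,\,y\in S\setminus W}w_{xy},\qquad\Lambda f(x)=\sum_yw_{xy}\big(f(x)-f(y)\big).$$

By the symmetry of $w$,

$$\sum_{x\in W}\Lambda f(x)=\sum_{x\in W,\,y\in S\setminus W}w_{xy}\big(f(x)-f(y)\big).\tag{6}$$

The number of heavy lines through $x\in S$ is $e(S)-e(S\setminus\{x\})$. By minimality, it is at least $3n/4$.

Now let $1\le|W|\le|S|/2$. Minimality also gives

$$e(S)-e(W)-e(S\setminus W)\ge n|W|\big(\theta(|S|)-\theta(|W|)\big)\ge\frac{|W|}{16\log_2q}.$$

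Only heavy lines contribute to the left side. A heavy line with $a$ points in $W$ and $b$ points in $S\setminus W$ contributes at most $\min(a,b)\le2ab/(a+b)$, which is twice its contribution to the cut. Hence

$$|W|\le32\log_2q\cdot\operatorname{cut}(W).\tag{7}$$

*Step 2: Few points of $W$ lie near any $\sigma$.* Fix $\sigma\in V$, and let $\nu_t$ be the number of $x\in W$ with $d(x,\sigma)\le t$. For an integer $t\le n/2$, consider $G(x)=(t+1-d(x,\sigma))_+$.

On a line through $x$, at most one point has a larger value of $G$. Each direction therefore contributes at least $-1/q$ to $\Lambda G(x)$. If $d(x,\sigma)\le t$, at least $n/4$ heavy directions $j$ have $x_j=\sigma_j$, and each of these contributes at least $1-1/q$. Consequently:

- $\Lambda G(x)\ge n/4-n/q\ge n/8$ if $d(x,\sigma)\le t$;
- $\Lambda G(x)\ge-n/q$ if $d(x,\sigma)=t+1$;
- $\Lambda G(x)=0$ if $d(x,\sigma)>t+1$.

Since $G$ changes by at most $1$ along an edge, (6) gives $\nu_t\le\frac8n\operatorname{cut}(W)+\frac8q\nu_{t+1}$. Iterating from $t=R$ to $t=2R-1$,

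$$\nu_R\le\frac{16}n\operatorname{cut}(W)+(8/q)^R|W|.$$

For $q\ge16$ we have $R(8/q)^R\le8/q$ and $256(\log_2q)/q\le64$. Together with (7), this yields

$$R\,\nu_R\le68\operatorname{cut}(W).\tag{8}$$

*Step 3: The flow.* Fix a coordinate $c(x)=c_x(\sigma,i)$. It changes by at most $1$ along edges in directions other than $i$. Along an edge in direction $i$ it changes by at most $R$, and it changes only if both endpoints are within distance $R$ of $\sigma$. The edges in direction $i$ at any point have total weight less than $1$. By (6) and (8),

$$\Big|\sum_{x\in W}\Lambda c(x)\Big|\le\operatorname{cut}(W)+R\,\nu_R\le69\operatorname{cut}(W).$$

Passing to complements extends the bound $69\operatorname{cut}(W)$ to every $W\subset S$.

By Gale's form of the max-flow min-cut theorem [14], demands summing to zero can be routed whenever the net demand of every set is at most the capacity of its cut. Thus there are $g_{xy}=-g_{yx}$ with $|g_{xy}|\le69w_{xy}$ and $\sum_yg_{xy}=\Lambda c(x)$. Taking $u_{xy}=-g_{xy}/(2w_{xy})$ on the edges gives (3) in this coordinate, with $|u_{xy}|\le35$. The weights do not depend on the coordinate, so Claim 1 shows that $I$ is not $35$-separable.

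*Step 4: Parameters.* Let $n$ be the least multiple of $4$ exceeding $280/\rho$. Then $35/\eta_{\max}<\rho$ and $2n\le600/\rho$. Put $q=\lfloor m^{1/2n}\rfloor$. If $q<16$, the asserted bound is trivial.

Otherwise $|V|\le m$. Take $\lceil m/|V|\rceil$ distant translates of the configuration, and retain $m$ points, including one full translate. Then

$$\frac{N(35)}m\le\frac{16}q\le17\,m^{-1/2n},$$

and Remark 2 gives the result.

(b) We use recursive threshold cuts, following Indyk [15] and Rudelson and Vershynin [16]. Let $T=\lceil1/(2\rho)\rceil-1$, so that $T\ge1/(4\rho)$ and $2\eta T<\eta_{\max}$. Choose $r>\eta$ and $h>2r$ with $Th<\eta_{\max}$, and put $\beta=(\log_2m)^{-1/T}$. We show by induction that every nonempty $I\subset[m]$ has an $r$-separable subset of size at least $|I|^\beta$.

Let $|I|\ge2$. In some coordinate, a center lies at least $\eta_{\max}$ from a median $\mu$ of that coordinate over $I$. By symmetry, assume that it lies above. Let $p_j$ be the fraction of centers above $\mu+jh$, so that $p_0\le1/2$ and $p_T\ge1/m$. Some $j<T$ satisfies $p_{j+1}^\beta\ge p_j$, since otherwise $p_T<2^{-\beta^{-T}}=1/m$.

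Apply the induction hypothesis to the centers above $\mu+(j+1)h$ and to those at or below $\mu+jh$. Together they retain at least $|I|^\beta\big(p_{j+1}^\beta+(1-p_j)^\beta\big)\ge|I|^\beta$ indices. Since $h>2r$, some affine function is positive on the cubes of the first group and negative on those of the second. Adding a large multiple of it to the scores of the first group separates the union.

Finally, $\beta\ge1-4\rho\ln\log_2m$, and Theorem 1(a) applies. ∎

### C. Fixed Number of Moments: The Exact Threshold

**Theorem 5.** *For every $K\ge1$,*

$$\inf_m\tau(m,K)=\frac2{1+\sqrt K}.$$

*The nearest-mean test is exponentially consistent whenever $\rho<2/(1+\sqrt K)$. If $2/(1+\sqrt K)<\rho<1$, there is a problem with $K$ moments and $\eta=\rho\eta_{\max}$ in which no sequence of additive tests is consistent.*

*Proof.* The lower bound and the statement about the nearest-mean test are proved in Appendix A. By Remark 2, it remains to bound the infimum from above. The bound is immediate for $K=1$, and for $K=2$ it is Claim 2.

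Let $K\ge3$ and $0<\delta'<\delta<\inf_m\tau(m,K)$. We construct a nonconstant map $a:\mathbb R^K\to\mathbb R^K$ satisfying

$$\langle a(y)-a(x),\,y-x\rangle\ge\delta'\,\|y-x\|_\infty\,\|a(y)-a(x)\|_1\tag{9}$$

for all $x,y$, and we deduce that $\delta'\le2/(1+\sqrt K)$. The Euclidean version of (9) is the $\delta$-monotonicity studied by Kovalev [17]. Step 2 below is a weak form of his quasisymmetry theorem.

*Step 1: Every finite set $F\subset\mathbb R^K$ admits an injective map satisfying (9).* The idea is to join the points of $F$ by disjoint chains of closely spaced centers.

Put $\kappa=(\delta-\delta')/3$. Consider all triples $p=(x,y,\sigma)$ with distinct $x,y\in F$ and $\sigma\in\{\pm1\}^K$. Let $U_p$ be the open cube of radius $\kappa\|y-x\|_\infty$ centered at

$$y-x-(\delta-2\kappa)\|y-x\|_\infty\,\sigma .$$

Every $J\in U_p$ satisfies $\|y-x-J\|_\infty\le(\delta-\kappa)\|y-x\|_\infty$. We can therefore fix $\varepsilon>0$ such that, for every $p$ and every $J_p\in U_p$, the vector $d_p=y-x-\varepsilon J_p$ satisfies

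$$\|d_p-J_p\|_\infty<\delta\|d_p\|_\infty.\tag{10}$$

Choose $t_p\in(0,1)$ so that the points $o_p=x+t_p(y-x)$ are distinct and lie outside $F$. Let $S_p$ be the segment from $x+\varepsilon t_pJ_p$ to $y-\varepsilon(1-t_p)J_p$. It passes through $o_p$, and its displacement is $d_p$.

Choose the vectors $J_p\in U_p$ successively so that $S_p$ avoids $F$, the other points $o_{p'}$, and all earlier segments. This is possible because each obstacle excludes only vectors $d_p$ in a subspace of dimension at most two, and $K\ge3$.

Divide $S_p$ into $n_p=\lfloor\|d_p\|_\infty/h\rfloor$ equal steps. For small $h$, the endpoints of all steps together with $F$ form a configuration with $\eta_{\max}\ge h/2$. It is $(\delta h/2)$-separable. By (2), the slopes $a(z)$ of the separating functions are distinct, and for distinct centers $z,z'$,

$$\langle a(z')-a(z),\,v\rangle>0\qquad\text{whenever }\|z'-z-v\|_\infty\le\delta h.$$

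Apply this along the chain from $x$ through $S_p$ to $y$. The first and last steps are positive multiples of $J_p$, and there we take $v=z'-z$. For the other steps, (10) permits $v=J_p/n_p$ once $h$ is small. Rescaling and summing gives $\langle a(y)-a(x),J_p\rangle>0$. Taking $\sigma$ to be a sign vector of $a(y)-a(x)$ yields (9).

*Step 2: Passage to all of $\mathbb R^K$.* For each finite $F$ containing $0$ and the unit vector $e_1$, normalize the map from Step 1 so that $a_F(0)=0$ and $\|a_F(e_1)\|_1=1$. Let $\mathcal G$ be the set of $z$ for which there is a finite $F_z$ with $\sup_{F\supset F_z}\|a_F(z)\|_1<\infty$. It contains $0$ and $e_1$.

Let $x,y\in\mathcal G$ be distinct and let $z\ne x,y$. Put $v=(z-x)/\|z-x\|_\infty$ and $v'=(z-y)/\|z-y\|_\infty$. Using (9) for the pairs $(x,z)$ and $(y,z)$,

$$\begin{aligned}\delta'\|a_F(z)-a_F(x)\|_1&\le\langle a_F(z)-a_F(x),v\rangle+\langle a_F(z)-a_F(y),v'\rangle\\&\le\|v+v'\|_\infty\|a_F(z)-a_F(x)\|_1+\|a_F(x)-a_F(y)\|_1 .\end{aligned}$$

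So $z\in\mathcal G$ whenever $\|v+v'\|_\infty<\delta'$. Hence there is $\zeta=\zeta(\delta',K)>0$ such that $\mathcal G$ contains the closed Euclidean ball of radius $\zeta\|x-y\|_2$ about $(x+y)/2$.

In particular, $\mathcal G$ contains a closed ball, say with center $o$ and radius $R$. Apply the same statement to the points $o+R(\cos\vartheta\,e\pm\sin\vartheta\,e')$, where $e,e'$ are arbitrary orthonormal vectors and $\tan\vartheta=2\zeta$. It follows that $\mathcal G$ contains the concentric ball of radius $R\sqrt{1+4\zeta^2}$. Iterating gives $\mathcal G=\mathbb R^K$.

Take an ultrafilter on the finite sets that contains every family $\{F:F\supset F_0\}$. The pointwise limit $a$ of $a_F$ along it exists, satisfies (9), and has $a(e_1)\ne a(0)$.

*Step 3: Linearization.* The map $a$ is monotone and defined everywhere, so it is locally bounded and continuous almost everywhere [18]. Condition (9) is preserved by translating and averaging maps, so every mollification of $a$ satisfies it.

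Some mollification is nonconstant. Otherwise $a$ would equal a constant $a_0$ almost everywhere. Then $\langle a(x)-a_0,x-y\rangle\ge0$ for almost all $y$, which forces $a(x)=a_0$ for every $x$.

Differentiating a nonconstant mollification at a suitable point gives a matrix $D\ne0$ with

$$\langle Dv,v\rangle\ge\delta'\|v\|_\infty\|Dv\|_1\qquad\text{for all }v.$$

Taking $v=e_k$ for each $k$ shows that $\operatorname{tr}D>0$. The inequality is preserved by conjugation with signed permutation matrices and by averaging. The average of these conjugates is $(\operatorname{tr}D/K)$ times the identity. Hence $\|v\|_2^2\ge\delta'\|v\|_\infty\|v\|_1$ for all $v$. For $v=(1+\sqrt K,1,\dots,1)$, this reads $\delta'\le2/(1+\sqrt K)$. ∎

**Remark 3.** For $K\ge3$, the proof does not bound the number of hypotheses needed to approach the exact constant. Claim 3(b) shows that the order $1/\sqrt K$ is already reached when $m\ge2^K$.

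## V. Conclusion

We determined how much moment uncertainty is compatible with a test that keeps one running sum per hypothesis. The guaranteed fraction of the maximal radius satisfies

$$\tau(m,K)\ge\max\Big\{\frac1{2\ln m},\ \frac2{1+\sqrt K}\Big\}.$$

This bound is exact as $m\to\infty$ with $K$ fixed, and it has the correct order when $K\ge m^2$ or $K\le\log_2m$. The converses hold for the worst training data and for all scores, so no choice of worst-case distributions or smoothing kernel avoids them. The loss disappears if pairwise comparisons are used. It also disappears if the cubes are replaced by Euclidean balls of equal radius, since disjoint balls lie in their nearest-mean cells.

Three points remain open: the best constant in Theorem 3, the $\log\log m$ gap in Theorem 4, and the order of $\tau(m,K)$ for intermediate $K$.

## Appendix

### A. The Radius Tolerated by the Nearest-Mean Test

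The heuristic test of [1] minimizes $\|\hat y-c_i\|_2^2$, where $\hat y$ is the empirical moment vector. It is the additive test with $f_i=\ell_i\circ\psi$ and $\ell_i(y)=\langle c_i,y\rangle-\|c_i\|_2^2/2$.

**Claim 4.** *These functions satisfy (1) for every $r<2\eta_{\max}/(1+\sqrt K)$.*

*Proof.* With $v=c_i-c_j$, condition (1) reads $\|v\|_2^2>2r\|v\|_1$. Choose a sign vector $\sigma$ of $v$, and a signed coordinate vector $e$ with $\langle e,v\rangle=\|v\|_\infty$. The largest eigenvalue of $(e\sigma^T+\sigma e^T)/2$ is

$$\tfrac12\big(\langle e,\sigma\rangle+\|e\|_2\|\sigma\|_2\big)=\tfrac12(1+\sqrt K).$$

Hence $\|v\|_\infty\|v\|_1\le\frac12(1+\sqrt K)\|v\|_2^2$. The claim follows from $\|v\|_\infty\ge2\eta_{\max}$. ∎

By the proof of Theorem 1(a), the test is therefore exponentially consistent for $\rho<2/(1+\sqrt K)$.

The appendix of [1] uses the assertion that the moment vector of every $P\in\mathcal P_1^\eta$ is closer to $c_1$ than to any other center. This can fail for $\eta<\eta_{\max}$, even when $m=2$. Take $\mathcal X=[-3,3]^2$, $\psi(x)=x$, $c_1=(0,0)$ and $c_2=(2,1)$, so that $\eta_{\max}=1$. For $\eta=0.9$, the point mass at $(0.9,0.9)$ belongs to $\mathcal P_1^\eta$. Its squared distances to $c_1$ and $c_2$ are $1.62$ and $1.22$, so the test declares $H_2$ at every sample size.
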